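# Constant-Gap Interference Alignment for Time-Invariant Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum capacity of the real, fully connected, time-invariant Gaussian interference channel with $K\ge3$ users is compared with the benchmark $\frac K4\log\mathrm{SNR}$. Suppose first that the cross gains are integers or, after rows and columns are scaled, algebraic numbers. The shortfall is then determined up to multiplicative and additive constants, at every SNR and uniformly over bounded direct gains. It is given by an explicit measure of how well the direct gains are approximated in the field generated by the cross gains. For arbitrary scaled gains in a fixed range, a shortfall of at most $D$ bits forces every cross gain to lie within $O_D(\mathrm{SNR}^{-c/D})$ of a finite set of algebraic numbers. This exponent has the right order for three users. Together, these results identify all channels of this class whose sum capacity stays within a constant of the benchmark. With nonzero integer cross gains, this happens if and only if every direct gain is irrational and not a Liouville number.

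**Keywords:** Interference channel, interference alignment, Diophantine approximation, entropy inequalities.

## I. Introduction

Interference alignment gives each user of a typical $K$-user Gaussian interference channel one half of a degree of freedom (DoF). For time-invariant channels this is a statement about infinite SNR, and its validity depends on arithmetic properties of the gains. At finite SNR, the relevant quantity is the *deficit*
$$\Delta=\tfrac K4\log\mathrm{SNR}-C_{\rm sum}.$$

Ordentlich and Erez [1] studied the finite-SNR problem for the *integer-interference channel*, whose cross gains are integers and whose direct gains are arbitrary. Their achievable rate dips whenever a direct gain is near a simple fraction, and it saturates below $\log q$ when that gain equals $r/q$. An achievable rate cannot tell whether these dips belong to the channel or to the code. Nor can it tell whether an arithmetic restriction on the cross gains is needed. This paper answers both questions.

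### A. Related Work

A fully connected channel has at most $K/2$ DoF [2], and time-varying gains allow this bound to be met [3]. For constant gains, Etkin and E. Ordentlich [4] showed that $K/2$ is achieved with rational cross gains and irrational algebraic direct gains, but not when all gains are rational. Motahari et al. [5] achieved $K/2$ for almost all gains. Wu, Shamai and Verdú [6] gave a general DoF formula and sharpened the converse for rational gains, using entropy inequalities whose constants are logarithmic in numerator and denominator. Building on [7], Gül et al. [8] gave an algebraic condition for $1/2$ DoF per user that is always sufficient and almost always necessary. None of these results controls a term of order $o(\log\mathrm{SNR})$.

Constant-gap results were obtained by Niesen and Maddah-Ali [9] for the X-channel and by Ordentlich, Erez and Nazer [10] for the symmetric interference channel. Both exclude an outage set of gains, whose measure is reduced by enlarging the gap. They also let the link strengths scale differently with the SNR, which we do not. Li and Özgür [11] proved converses for vector-space schemes with finite diversity. Their alignment-width and sparsity conditions are linear analogues of Lemma 2 and of (12) below.

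### B. Summary of Results

All results concern real, nonzero gains and $K\ge3$, and are stated after a normalization of rows and columns.

- For algebraic cross gains and bounded direct gains, Theorem 1 gives upper and lower bounds on $\Delta$ that match up to constants at every SNR. No outage set is excluded. In particular, $\Delta$ is bounded outside a set of direct gains of measure $O(\mathrm{SNR}^{-1/4})$.
- For gains in a fixed range, Theorem 2 shows that a small deficit forces the cross gains to be polynomially close to algebraic numbers. The bound holds for all codes.
- Theorem 3 gives a necessary and sufficient condition on a fixed channel matrix for $\Delta$ to be bounded.
- Theorem 4 treats three users whose cross gain is near a fixed algebraic number. For most direct gains, an error of $\mathrm{SNR}^{-\gamma}$ with small fixed $\gamma$ costs $\Theta(1/\gamma)$ bits at high SNR.

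The achievability proof replaces the single lattice of [1] by a superposition of randomly scaled lattices. The converses rest on a dimension-free entropy inequality for polynomial dilates (Lemma 3). Its proof combines the minimal-subset idea of Petridis [12] with the fibring inequality and penalized minimization of Gowers, Green, Manners and Tao [13]. For integer dilates, logarithmic bounds go back to Bukh [14] and to [6]. Lemma 5 is a finite-range variant of a theorem of Davenport and Schmidt [15], and the averaging in Theorem 4 follows Kaufman [16].

Section II fixes notation. Section III treats algebraic cross gains, and Section IV draws consequences for the direct gains. Section V treats arbitrary cross gains, and Section VI concludes.

## II. Notational Conventions

Logarithms are to base 2, and $\log^+=\max(\log,0)$. The letter $Z$ denotes a standard Gaussian vector independent of everything else, and $U'$ is an independent copy of $U$. The *length* of a polynomial is the sum of the absolute values of its coefficients. The constants $c,C>0$ may change from line to line.

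Let $U,V$ be independent vectors in $\mathbb R^n$ with finite second moments, and let the differential entropy $h(U)$ be finite. Put
$$e(U,V)=\tfrac1n\big[h(U+V)-h(U)\big]=\tfrac1nI(V;U+V).$$
This depends only on the two laws, and $e(aU,aV)=e(U,V)$ for $a\ne0$. For independent $U,V,W$, both $h(U+V+W)$ and $h(U-W)$ are at most $h(U+V)+h(V+W)-h(V)$; see [17]. Hence
$$\begin{gathered}e(U+W,V)\le e(U,V),\qquad e(U,V+W)\le e(U,V)+e(U,W),\\ e(U,\pm W)\le e(U,V)+e(V,W).\end{gathered}\tag{1}$$

We write $J_\tau(U)=\frac1nI(U;U+\tau Z)=e(\tau Z,U)$ and use four standard facts.

- **(J1)** If $\mathbb E\|U\|^2\le nP$, then $J_\tau(U)\le\frac12\log(1+P/\tau^2)$.
- **(J2)** For $a\ge1$, $J_\tau(U)\le J_{\tau/a}(U)=J_\tau(aU)\le J_\tau(U)+\log a$.
- **(J3)** $J_\tau(U+V)\le J_\tau(U)+J_\tau(V)+1$, even if $U$ and $V$ are dependent.
- **(J4)** For a real random variable $S$, $J_\tau(S)\ge-\log\Pr(|S-S'|\le\tau)-C$.

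For (J3), split the noise into two independent halves and apply (J2). For (J4), the entropy of $\lfloor S/\tau\rfloor$ is at least $-\log\Pr(|S-S'|\le\tau)$, and its entropy given $S+\tau Z$ is bounded.

## III. Sum Capacity with Algebraic Cross Gains

### A. Problem statement

Receiver $j$ observes
$$Y_j=\sum_{k=1}^Kh_{jk}X_k+\sigma Z_j,\qquad \sigma=\mathrm{SNR}^{-1/2}\le1,$$
where all $h_{jk}\neq0$ and every input has unit average power. Put $L=\log(1/\sigma)$, so that $\Delta=KL/2-C_{\rm sum}$. By Fano's inequality and random coding [18], $C_{\rm sum}$ is the supremum of $\sum_jR_j$ over all $n$ and all independent $X_k\in\mathbb R^n$ with $\mathbb E\|X_k\|^2\le n$, where
$$R_j=\tfrac1nI(X_j;Y_j)=J_\sigma\Big(\sum_kh_{jk}X_k\Big)-J_\sigma\Big(\sum_{k\ne j}h_{jk}X_k\Big).\tag{2}$$

Scaling a row or a column of $(h_{jk})$ amounts to changing one noise variance or one power constraint. The capacity is monotone in each of these. By (2) and (J2), multiplying the SNR by $a\ge1$ adds at most $\frac K2\log a$. A fixed scaling therefore changes $\Delta$ by a bounded amount. We use this freedom to pass to the *normalized gains*
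$$g_{j1}=g_{1k}=1,\qquad g_{jk}=\frac{h_{jk}h_{21}h_{13}}{h_{j1}h_{1k}h_{23}}\quad(j,k\ge2),\qquad g_{11}=\frac{h_{11}h_{23}}{h_{21}h_{13}}.$$
Note that $g_{23}=1$. From now on the channel has these gains, and $B\ge1$ is such that
$$1/B\le|g_{jk}|\le B\quad(j\ne k),\qquad 0<|g_{jj}|\le B.\tag{3}$$
Let $\mathbb F$ be the field generated over $\mathbb Q$ by the cross gains $g_{jk}$, $j\ne k$.

### B. Main result and discussion

Suppose that $\mathbb F$ has finite degree $d$. Fix a basis $\omega_1=1,\omega_2,\dots,\omega_d$ of its ring of integers $\mathcal O$. The *height* $\operatorname{ht}\xi$ of $\xi\in\mathbb F$ is the least value of $\max(q,|p_1|,\dots,|p_d|)$ over all representations $\xi=\sum_ip_i\omega_i/q$ with integers $p_i$ and $q\ge1$. For real $g$, define
$$\rho(g,\mathrm{SNR})=\sup_{\xi\in\mathbb F}\ \frac{1}{\log(2\operatorname{ht}\xi)}\,\log^+\frac{\mathrm{SNR}^{-1/4}}{\mathrm{SNR}^{-1/2}+|g-\xi|}.\tag{4}$$

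**Theorem 1.** *Let $K\ge3$ and let the normalized cross gains be algebraic. There are $c,C>0$, depending only on these gains and on $B$, such that for every $\mathrm{SNR}\ge1$ and all direct gains satisfying (3),*
$$c\rho-C\le\Delta\le C(1+\rho),\qquad\text{where }\rho=\max_j\rho(g_{jj},\mathrm{SNR}).$$

**Discussion:** The $\log^+$ term in (4) counts the bits by which $g$ is closer to $\xi$ than $\mathrm{SNR}^{-1/4}$. When $g\approx\xi$, one lattice layer can carry only about $\log\operatorname{ht}\xi$ bits before signal and interference collide. Thus $\rho$ is roughly the number of layers needed, and the theorem says that each layer costs a constant number of bits.

For fixed nonzero $a\in\mathbb F$, the heights of $a\xi$ and $\xi$ are comparable, and hence so are $1+\rho(ag,\mathrm{SNR})$ and $1+\rho(g,\mathrm{SNR})$. For an integer-interference channel with nonzero cross gains, the theorem therefore holds with $\mathbb F=\mathbb Q$ and with the original direct gains $h_{jj}$.

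### C. Proof of Theorem 1: achievability

Let $\mathcal O_M$ be the set of elements of $\mathcal O$ whose coordinates are at most $M$ in absolute value. For real $M\ge1$ we have $M^d\le|\mathcal O_M|\le(3M)^d$.

**Lemma 1.** *Let $M\ge1$, $t>0$ and $g\in\mathbb R$. The following hold with $C$ depending only on $\mathbb F$ and its basis.*

*(a) The number of $u\in\mathcal O_M$ with $|u|\le tM$ is $1$ or at most $CM^dt$.*

*(b) If $\{(u,v)\in\mathcal O_M^2:|gu+v|\le tM\}$ contains two pairs that are linearly independent over $\mathbb F$, then it has at most $CM^{2d}t$ elements.*

*(c) For $\xi\in\mathbb F$, the number of $(u,v)\in\mathcal O_M^2$ with $v=-\xi u$ is $1$ or at most $CM^d/\operatorname{ht}\xi$.*

*Proof:* See Appendix I.

*Construction of the ensemble:* Put $s=\lceil\rho\rceil+2$ and $M=\sigma^{-1/(2ds)}$. Fix an integer $q_0\ge1$ such that $q_0g_{jk}\in\mathcal O$ for all $j\ne k$. Given $\theta\in[0,1]^s$, user $k$ has the scalar input
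$$X_k=\frac1M\sum_{i=1}^s\theta_iu_{ki},$$
where the $u_{ki}$ are independent and uniform on $q_0\mathcal O_M$. These inputs are bounded by $Cs$. By (J2), scaling them down to unit power costs at most $\log(Cs)$ in (2).

The noiseless signal at receiver $j$ is
$$S_j=\frac1M\sum_{i=1}^s\theta_i(g_{jj}u_{ji}+v_{ji}),\qquad v_{ji}=\sum_{k\ne j}g_{jk}u_{ki}\in\mathcal O_{CM}.$$
The interference thus has entropy at most $s\log|\mathcal O_{CM}|\le L/2+Cs$. It remains to find $\theta$ for which $J_\sigma(S_j)\ge L-Cs$ for all $j$.

*Analysis of collisions:* Fix $j$ and write $g=g_{jj}$. Choose $M'=CM$ so that differences of values of $u_{ji}$, or of $v_{ji}$, lie in $\mathcal O_{M'}$. Let $\mathcal N_j(\theta)$ count the tuples $(u_i,v_i)_{i\le s}$ in $(\mathcal O_{M'}^2)^s$ with
$$\Big|\sum_i\theta_i(gu_i+v_i)\Big|\le\sigma M.$$
The $2s$ variables $u_{ji},v_{ji}$ are independent, and each takes any given value with probability at most $M^{-d}$. Hence
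$$\Pr(|S_j-S_j'|\le\sigma)\le M^{-2ds}\mathcal N_j(\theta)=\sigma\,\mathcal N_j(\theta).\tag{5}$$

Draw $\theta$ uniformly. A tuple with $\max_i|gu_i+v_i|=\mu M$ is counted with probability at most $\min(1,2\sigma/\mu)$. Let $\mathcal S(t)=\{(u,v)\in\mathcal O_{M'}^2:|gu+v|\le tM\}$. Then
$$\mathbb E\,\mathcal N_j\le4\sum_t\frac\sigma t\,|\mathcal S(t)|^s,\tag{6}$$
where $t$ runs over $\sigma,2\sigma,4\sigma,\dots$ up to a constant. We sort the terms by the $\mathbb F$-span of $\mathcal S(t)$.

*Case A: the span is zero.* These terms of the sum add up to at most 2.

*Case B: the span is $\mathbb F^2$ or the line $u=0$.* Lemma 1(b) or (a) gives $|\mathcal S(t)|\le CM^{2d}t$. The term is at most $C^st^{s-1}$, and these terms add up to at most $C^s$.

*Case C: the span is a line $v=-\xi u$.* The sets $\mathcal S(t)$ are nested, so $\xi$ is the same for all such $t$. Put $\varepsilon=|g-\xi|$. Every pair in $\mathcal S(t)$ has $\varepsilon|u|\le tM$. By Lemma 1(a) and (c),
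$$|\mathcal S(t)|\le CM^d\min\{1/\operatorname{ht}\xi,\ t/\varepsilon\},$$
where $t/0=\infty$. Since $M^{ds}=\sigma^{-1/2}$, these terms add up to at most
$$\frac{C^s\sigma^{1/2}}{(\operatorname{ht}\xi)^{s-2}}\sum_t\frac{\min(1,t/\varepsilon)^2}{t}\le\frac{C^s}{(\operatorname{ht}\xi)^{s-2}}\cdot\frac{\sigma^{1/2}}{\sigma+\varepsilon}.$$
By (4), the last fraction is at most $(2\operatorname{ht}\xi)^{s-2}$. So this case also contributes at most $C^s$.

Consequently some $\theta$ has $\sum_j\mathcal N_j(\theta)\le KC^s$. By (5) and (J4), $J_\sigma(S_j)\ge L-Cs$ for all $j$. Then (2) gives $R_j\ge L/2-Cs$ for every user, which proves the upper bound on $\Delta$. ∎

### D. Proof of Theorem 1: converse

The next two lemmas hold for arbitrary real gains. For $V\in\mathbb R^n$, put $\mathsf h(V)=\frac1nh(V)-\frac12\log(2\pi e\sigma^2)$, so that $J_\sigma(V)=\mathsf h(V+\sigma Z)$. If $V$ already has an independent summand $\sigma Z$, then (1) gives
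$$\mathsf h(V)\le J_\sigma(V)\le\mathsf h(V)+\tfrac12.\tag{7}$$

**Lemma 2.** *Assume (3), and put $D=1+\max(\Delta,0)$. Then $\Delta\ge-O(1)$. Moreover, there are $n$ and a vector $U=X+\sigma Z$ in $\mathbb R^n$, with $\mathbb E\|X\|^2\le n$, such that $\psi(t)=e(U,tU)$ satisfies*
$$\mathsf h(U)=\tfrac L2+O(D),\qquad \psi(\pm1),\ \psi(g_{jk})=O(D)\ \ (j\ne k),\qquad\psi(g_{jj})\ge\tfrac L2-O(D).$$
*The implied constants depend only on $K$ and $B$.*

*Proof:* Choose inputs with $\sum_jR_j\ge C_{\rm sum}-1\ge KL/2-D$. Put $U_k=X_k+\sigma Z_k$ and
$$u_k=\mathsf h(U_k),\qquad a_j=\mathsf h\Big(\sum_{k\ne j}g_{jk}U_k\Big),\qquad b_j=\mathsf h\Big(\sum_kg_{jk}U_k\Big).$$
By (2) and (J2), $R_j=b_j-a_j+O(1)$. Giving receiver $k$ all other inputs shows that $R_k\le u_k+O(1)$. Also $u_k\le a_j+O(1)$ for $k\ne j$, and $b_j\le L+O(1)$ by (J1). For $j\neq k$ we thus have, up to $O(1)$ in each step,
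$$R_j+R_k\le R_j+u_k\le R_j+a_j\le b_j\le L.$$
Summing over all pairs gives $\Delta\ge-O(1)$ and shows that every step is tight to within $O(D)$. Since $K\ge3$, the equations $R_j+R_k=L+O(D)$ force $R_j=L/2+O(D)$. Hence $u_k$ and $a_j$ equal $L/2+O(D)$, and $b_j=L+O(D)$.

For distinct $j,k,l$ it follows that
$$e(g_{jk}U_k,g_{jl}U_l)\le a_j-u_k+O(1)=O(D).$$
Apply this at receiver 1, where all cross gains equal 1, and at receiver 2, where $g_{21}=g_{23}=1$. With (1) we get $e(U_k,\pm U_l)=O(D)$ for all $k,l$, including $k=l$.

Take $U=U_1$. For distinct $j,k\ge2$ we have $g_{j1}=1$, so
$$\psi(g_{jk})\le e(U_1,g_{jk}U_k)+e(U_k,U_1)=O(D).$$
The other cross gains equal 1. Finally, adding an independent copy of $U$ to the sum that defines $b_j$ and using (1),
$$b_j\le\mathsf h(U)+\sum_k\big[\psi(g_{jk})+e(U,U_k)\big]=\tfrac L2+\psi(g_{jj})+O(D).\qquad∎$$

**Lemma 3.** *Let $U\in\mathbb R^n$ have finite second moment and finite differential entropy, and put $\psi(t)=e(U,tU)$. Let $a_1=a_2=1,a_3,\dots,a_r$ be nonzero reals, and let $\kappa\ge1$ be an integer. If $t$ is a sum of at most $2^\kappa$ terms, each a product of at most $\kappa$ of the $a_i$ (repetitions allowed), then*
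$$\psi(t)\le61\,\kappa\sum_{i=2}^r\psi(a_i).$$

*Proof:* See Appendix II.

Apply Lemma 3 to the vector of Lemma 2, with the list consisting of $1,1,-1$ and the cross gains. If $t$ is the value at the cross gains of an integer polynomial of degree less than $\kappa$ and length at most $2^\kappa$, then
$$\psi(t)\le C\kappa D,\qquad C=C(K,B).\tag{8}$$

Now let $\mathbb F$ be a number field. Each $\omega_i$ is a fixed polynomial in the cross gains with rational coefficients. Thus every $\xi\in\mathbb F$ equals $t/m$, where $m\le C\operatorname{ht}\xi$ is a positive integer and $t$ is the value of an integer polynomial of bounded degree and of length at most $C\operatorname{ht}\xi$. Since $e(mU,U)=\psi(m)-\log m$, (1) and (8) give
$$\psi(\xi)=e(mU,tU)\le\psi(m)+\psi(t)\le CD\log(2\operatorname{ht}\xi).\tag{9}$$

For $g=g_{jj}$, write $U+gU'=(U+\xi U')+(g-\xi)U'$. By (7), (J3) and (J1),
$$\psi(g)\le\psi(\xi)+\log(1+|g-\xi|/\sigma)+2.$$
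Combining this with Lemma 2 and (9),
$$\log\frac{\sigma^{1/2}}{\sigma+|g-\xi|}=\frac L2-\log\Big(1+\frac{|g-\xi|}\sigma\Big)\le CD\log(2\operatorname{ht}\xi).$$
Hence $\rho\le CD$. Together with $\Delta\ge-C$, this proves the lower bound. ∎

## IV. The Price of Rational Direct Gains

Call $g$ *Diophantine over* the number field $\mathbb F$ if there is a $\mu$ such that
$$|g-\xi|\ge(2\operatorname{ht}\xi)^{-\mu}\quad\text{for all }\xi\in\mathbb F.$$
Over $\mathbb Q$, this means that $g$ is irrational and not a Liouville number. Theorem 1 turns each of the following properties of $\rho$ into a statement about capacity.

**Lemma 4.** *Let $\mathbb F$ be a real number field of degree $d$.*

*(a) For $A\ge d+2$, the set of $g$ with $\rho(g,\mathrm{SNR})>A$ has measure at most $C2^{-A}\mathrm{SNR}^{-1/4}$.*

*(b) $\rho(g,\mathrm{SNR})$ is bounded over $\mathrm{SNR}\ge1$ if and only if $g$ is Diophantine over $\mathbb F$.*

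*(c) If $\mathbb F=\mathbb Q$, $g$ is rational of height $q$, and $\mathrm{SNR}\ge q^4$, then $\rho(g,\mathrm{SNR})$ is within $1$ of $\frac{\log\mathrm{SNR}}{4\log2q}$.*

*Proof:* (a) There are $O(m^d)$ elements $\xi$ of height $m$. Each accounts for an interval of length at most $2\sigma^{1/2}(2m)^{-A}$. Sum over $m$.

(b) For $\varepsilon=|g-\xi|>0$ we have $\sigma^{1/2}/(\sigma+\varepsilon)\le\frac12\varepsilon^{-1/2}$, with equality at $\sigma=\varepsilon$. For $\varepsilon=0$ the ratio is unbounded. This gives both directions.

(c) The term $\xi=g$ in (4) has the stated value. Any other $\xi$ has $|g-\xi|\ge1/(q\operatorname{ht}\xi)$, so its term is at most 1. ∎

By (a), at each SNR the deficit is bounded by one constant outside a set of direct gains of measure $O(\mathrm{SNR}^{-1/4})$.

*Example:* Consider the five-user integer-interference channel of [1], with common direct gain $h$. For $h=\sqrt2/2$, or any other irrational algebraic number, the sum capacity is $\frac54\log\mathrm{SNR}+O(1)$ at all SNRs. For $h=r/q$ in a bounded range and large SNR, the deficit is of order $\log\mathrm{SNR}/\log(2q)$. Thus the dips found in [1] reflect a real loss in capacity, whereas the saturation at $\log q$ is a property of the single linear code.

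## V. Arbitrary Cross Gains

### A. A small deficit forces nearly algebraic cross gains

**Theorem 2.** *Fix $K\ge3$ and $B$. There is a constant $C$ with the following property. For every $A\ge1$ there are a number $C_A$ and a finite set $\mathcal A_A$ of algebraic numbers of degree at most $CA$ such that, if a normalized channel satisfying (3) has $\Delta\le A$ at some $\mathrm{SNR}\ge1$, then*
$$\operatorname{dist}(g_{jk},\mathcal A_A)\le C_A\,\mathrm{SNR}^{-1/(CA)}\quad\text{for all }j\ne k.$$

Call a set *$\varepsilon$-dense* if every point of $[-B,B]$ is within $\varepsilon$ of it. The proof shows that a small deficit prevents the values of small polynomials at a cross gain from being dense, and then applies the following lemma.

**Lemma 5.** *For every integer $R\ge2$ and every $B\ge1$ there are $N$, $C$ and a power of two $T_0>2^N$ with the following property. Let $|\lambda|\le B$, and let $T_1\ge T_0$ be a power of two. Suppose that for no power of two $T\in[T_0,T_1]$ are the values at $\lambda$ of the integer polynomials of degree at most $N$ and length at most $T^2$ a $T^{1-R}$-dense set. Then $|\lambda-\alpha|\le C/T_1$ for some algebraic $\alpha$ of degree at most $R+1$ and Mahler measure at most $C$.*

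*Proof:* See Appendix III.

*Proof of Theorem 2:* Take $U$, $\psi$ and $D\le2A$ from Lemma 2, and put $g=g_{11}$. We first show that
$$\tfrac12\log(1/\tau)\le\psi(t)+\psi(\tau)+O(D)\qquad\text{whenever }\sigma\le\tau\le1,\ \ |t-g|\le\tau.\tag{10}$$

By Lemma 2, $\mathsf h(U+gU')\ge L-O(D)$. Hence, for every $\tau\in[\sigma,1]$,
$$J_\tau(U+gU')\ge\mathsf h(U+gU')-\log(\tau/\sigma)\ge\log(1/\tau)-O(D).\tag{11}$$
By (J3) and (J2), the left side is at most $2J_\tau(U)+O(1)$. Therefore
$$J_\tau(U)\ge\tfrac12\log(1/\tau)-O(D).\tag{12}$$
If $|t-g|\le\tau$, then by (J3), (J1) and (1), the left side of (11) is also at most
$$J_\tau(U+tU')+O(1)\le J_\tau(U)+\psi(t)+O(1).$$
It follows that
$$J_\tau(U)\ge\log(1/\tau)-\psi(t)-O(D).\tag{13}$$

For an upper bound on $J_\tau(U)$, put $W=\tau U'+\sigma Z$. By (7),
$$\mathsf h(U)+\psi(\tau)+\tfrac12\ge\mathsf h(U+W)=J_{\sigma/\tau}(U)+\tfrac1nI(U;U+W).$$
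The vector $W$ has power at most $3\tau^2$. Adding further independent noise $\tau Z$ gives
$$I(U;U+W)\ge h(U+\tau Z)-h(W+\tau Z)\ge n\big(J_\tau(U)-1\big).$$
Now use $\mathsf h(U)=L/2+O(D)$, and apply (12) at the scale $\sigma/\tau$. We obtain
$$J_\tau(U)\le\tfrac12\log(1/\tau)+\psi(\tau)+O(D).$$
With (13), this proves (10).

Let $\lambda$ be a cross gain. Let $\mathcal P_\kappa$ be the set of values at $\lambda$ of the integer polynomials of degree less than $\kappa$ and length at most $2^\kappa$. Suppose that $\mathcal P_\kappa$ is $2^{-m}$-dense, with $2\le m\le L$. Then it contains some $\tau\in[2^{-m},3\cdot2^{-m}]$ and some $t$ with $|t-g|\le2^{-m}$. By (10) and (8), $m<C_0\kappa A$, where $C_0\ge1$ depends only on $K$ and $B$.

Take $R=1+\lceil2C_0A\rceil$. For $T=2^b$, set $\kappa=2b$ and $m=(R-1)b\ge C_0\kappa A$. The previous paragraph verifies the hypothesis of Lemma 5 with $T_1=2^{\lfloor L/(R-1)\rfloor}$, provided that $T_1\ge T_0$. Hence $\lambda$ is within $C_A\mathrm{SNR}^{-1/(2(R-1))}$ of an algebraic number of degree at most $R+1$ and bounded Mahler measure. There are finitely many such numbers, and they form $\mathcal A_A$. If $T_1<T_0$, the SNR is bounded in terms of $A$, and it suffices to enlarge $C_A$. ∎

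### B. The channels with a constant gap

**Theorem 3.** *Fix a real channel with $K\ge3$ users and nonzero gains. Its sum capacity is $\frac K4\log\mathrm{SNR}+O(1)$ as $\mathrm{SNR}\to\infty$ if and only if*

1. *all normalized cross gains are algebraic, and*
2. *all normalized direct gains are Diophantine over the field $\mathbb F$ that the cross gains generate.*

*If the first condition fails, then $\Delta\to\infty$, whatever the direct gains are.*

*Proof:* A transcendental cross gain has positive distance from every $\mathcal A_A$. By Theorem 2, for each $A$ we then have $\Delta>A$ at all large SNR. If the cross gains are algebraic, apply Theorem 1 and Lemma 4(b). ∎

### C. Three users with an inexact cross gain

For $K=3$, all normalized cross gains equal 1 except $\lambda=g_{32}$. The next theorem shows that $\lambda$ need not be algebraic to within the noise level.

**Theorem 4.** *Let $K=3$ and $\lambda=\alpha+\varepsilon$, where $\alpha$ is real and algebraic and $0<|\varepsilon|\le\frac12$. Assume (3). For every $\mathrm{SNR}\ge1$ and $0<\eta\le\frac12$ there is a set $\mathcal E\subset[-B,B]$ of measure at most $\eta$ such that, if the three direct gains lie outside $\mathcal E$,*
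$$\Delta\le C\Big(1+\frac{\log\mathrm{SNR}}{\log(1/|\varepsilon|)}+\log\frac1\eta\Big).$$
*The constant $C$ depends only on $\alpha$ and $B$.*

**Discussion:** Fix $\alpha$ with $1/B<|\alpha|<B$. Take $\varepsilon=\mathrm{SNR}^{-\gamma}$ with $\gamma$ small and fixed, and let the SNR be large. Theorem 4 gives $\Delta=O(1/\gamma)$ for direct gains outside a set of measure $2^{-1/\gamma}$. In the other direction, apply Theorem 2 with $A=1/(2C\gamma)$, where $C$ is the constant of that theorem. Since $\operatorname{dist}(\lambda,\mathcal A_A)\ge\mathrm{SNR}^{-\gamma}$ at large SNR, we get $\Delta>A$. So the deficit is of order $1/\gamma$, and the exponent in Theorem 2 has the right order.

*Proof:* We use the notation of Section III-C for the field $\mathbb Q(\alpha)$, with $q_0\alpha\in\mathcal O$.

*Construction:* Let $N=\lfloor L/\log(1/|\varepsilon|)\rfloor$. For $0\le i\le N$, put $\tau_{2i}=|\varepsilon|^i$ and $\tau_{2i+1}=\sigma|\varepsilon|^{i-N}$. Then
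$$1=\tau_0\ge\tau_1\ge\dots\ge\tau_{2N+1}=\sigma,\qquad\tau_{\ell+2}=|\varepsilon|\tau_\ell.$$
Put $M_\ell=(\tau_\ell/\tau_{\ell+1})^{1/(2d)}$, which depends only on the parity of $\ell$. Each user sends an independent copy of
$$X=\sum_{\ell=0}^{2N}\frac{\tau_\ell u_\ell}{M_\ell},$$
where the $u_\ell$ are independent and uniform on $q_0\mathcal O_{M_\ell}$. This input is bounded by a constant, so the power constraint costs $O(1)$ bits.

*Interference:* Multiplication by $\varepsilon$ moves layer $\ell$ to layer $\ell+2$, up to sign. The layers $\ell\ge2N-1$ become $O(\sigma)$. Both $X+X'$ and $X+\lambda X'$ therefore have the form $\sum_\ell\tau_\ell v_\ell/M_\ell+O(\sigma)$ with $v_\ell\in\mathcal O_{CM_\ell}$. Since $\prod_\ell M_\ell^d=\sigma^{-1/2}$, the interference term in (2) is at most $L/2+C(N+1)$, by (J3) and (J1).

*Analysis of collisions:* Let $\mathcal Q(t)$ be the largest probability that $X$ falls in an interval of length $t$. By Lemma 1(a), applied to differences, layer $\ell$ falls in such an interval with probability at most $M_\ell^{-d}+Ct/\tau_\ell$. The layers after layer $i$ add up to $O(\tau_{i+1})$.

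Let $\tau_{\ell+1}\le t\le\tau_\ell$, and reveal the layers in order. For $X$ to fall in a given interval of length $t$, each layer $i<\ell$ must fall in an interval of length $C\tau_{i+1}$. This has conditional probability at most $CM_i^{-d}$. Layer $\ell$ must fall in an interval of length $Ct$. Hence
$$\mathcal Q(t)\le C^{\ell+1}\big(t\,\tau_\ell^{-1/2}+\tau_{\ell+1}^{1/2}\big).$$
Thus $\mathcal Q(t)^2/t\le C^{\ell+1}(t/\tau_\ell+\tau_{\ell+1}/t)$, with a larger $C$. Using $\mathcal Q\le1$ for $t>1$ and summing over $t=\sigma,2\sigma,4\sigma,\dots$, we get
$$\sum_t\mathcal Q(t)^2/t\le C^{N+1}.$$

Let $V$ and $V'$ be independent copies of $X-X'$, and let $t$ be the first term of this sequence with $|V|\le t$. The set of $g\in[-B,B]$ with $|gV+V'|\le\sigma$ has measure at most $C\sigma/t$. It is empty unless $|V'|\le(B+1)t$. Therefore
$$\int_{-B}^B\Pr(|gV+V'|\le\sigma)\,dg\le C\sigma\sum_t\frac{\mathcal Q(t)^2}t\le C^{N+1}\sigma.$$
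By Markov's inequality and (J4),
$$J_\sigma(gX+X')\ge L-C(N+1)-\log(1/\eta)$$
for all $g\in[-B,B]$ outside a set of measure at most $\eta$. Every receiver has an interferer with gain 1, and adding the remaining independent input cannot decrease $J_\sigma$. So (2) gives $R_j\ge L/2-C(N+1)-\log(1/\eta)$ for each user. ∎

## VI. Concluding Remarks

For real, fully connected channels with at least three users, a constant gap to $\frac K4\log\mathrm{SNR}$ requires algebraic normalized cross gains. Given those, it requires only that the direct gains be Diophantine over their field. The restriction on the cross gains in [1] is therefore necessary once "rational" is relaxed to "algebraic", while the sensitivity to the direct gains is confined to a set that shrinks polynomially with the SNR.

The constants in Theorem 1 are not matched, and we have made no attempt to make them small. For transcendental cross gains we show that the deficit diverges, but we do not determine its rate. Theorem 4 is proved only for three users.

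## Appendix I: Proof of Lemma 1

We use the following classical fact: *if a symmetric convex body $\mathcal K\subset\mathbb R^v$ contains $v$ linearly independent integer points, then*
$$|\mathcal K\cap\mathbb Z^v|\le(1+v/2)^v\operatorname{vol}\mathcal K.\tag{14}$$
Indeed, the centered parallelepiped spanned by these points lies in $\frac v2\mathcal K$ and contains a fundamental domain of $\mathbb Z^v$. The translates of this domain by the points of $\mathcal K\cap\mathbb Z^v$ are disjoint and lie in $(1+v/2)\mathcal K$.

(a) If there is a nonzero solution $u$, then $\omega_1u,\dots,\omega_du$ are independent over $\mathbb Q$. They satisfy the same constraints with $M$ replaced by $CM$. In coordinates, these enlarged constraints define a symmetric convex body of volume at most $CM^dt$. Apply (14).

(b) Multiply the two pairs by $\omega_1,\dots,\omega_d$. This gives $2d$ independent points in a body of volume at most $CM^{2d}t$. Apply (14) again.

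(c) Let $(u,v)\in\mathcal O^2$ be a nonzero point of the line, with largest coordinate $m$ in absolute value. Solving $\xi u=-v$ by Cramer's rule gives $\operatorname{ht}\xi\le Cm^d$. The points on the line are therefore $c(\operatorname{ht}\xi)^{1/d}$-separated, and they lie in a real subspace of dimension $d$. If one of them is nonzero and lies in $\mathcal O_M^2$, this separation is at most $M$. A packing argument then gives the bound. ∎

## Appendix II: Proof of Lemma 3

A *conditioned vector* $\mathbf V=(V\mid W)$ consists of a vector $V\in\mathbb R^n$ with finite second moment and finite-dimensional side information $W$ with $h(V\mid W)>-\infty$. In this appendix we write $h(\mathbf V)=\frac1nh(V\mid W)$. Sums of conditioned vectors are always formed from independent copies and are conditioned on all the side information. The inequalities (1) remain valid, by averaging.

Define
$$\delta(\mathbf V)=h(a_1\mathbf V+\dots+a_r\mathbf V)-h(\mathbf V)\ge0,\qquad\Phi(\mathbf V)=\delta(\mathbf V)-h(\mathbf V)/\kappa.$$
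Dilation leaves $\delta$ unchanged and shifts $\Phi$ by a constant that does not depend on $\mathbf V$. By (1), $\delta(U)\le\delta_0$, where $\delta_0=\sum_{i\ge2}\psi(a_i)$.

*Step 1: fibring.* For independent $\mathbf V=(V\mid W_1)$ and $\mathbf Y=(Y\mid W_2)$, put $\mathbf Y^*=(Y\mid W_1,W_2,V+Y)$. The chain rule gives
$$h(\mathbf V)+h(\mathbf Y)=h(\mathbf V+\mathbf Y)+h(\mathbf Y^*).$$
Take $r$ independent copies, and put $\bar V=\sum_ia_iV_i$ and $\bar Y=\sum_ia_iY_i$. Conditionally on all side information,
$$h(\bar V)+h(\bar Y)=h(\bar V+\bar Y)+h(\bar Y\mid\bar V+\bar Y)\ge h(\bar V+\bar Y)+h\big(\bar Y\mid(V_i+Y_i)_{i\le r}\big).$$
Combining the two displays yields
$$\Phi(\mathbf V+\mathbf Y)+\Phi(\mathbf Y^*)\le\Phi(\mathbf V)+\Phi(\mathbf Y).\tag{15}$$

*Step 2: choice of side information.* Over all side information $W$ for the given $U$, the values $\Phi(U\mid W)$ are bounded below by $-h(U)/(n\kappa)$. Fix $\epsilon>0$. Choose $\mathbf U=(U\mid W)$ so that $\Phi(\mathbf U)$ is within $\epsilon$ of the infimum and is at most $\Phi(U)$. With $\iota=\frac1nI(U;W)$, the latter condition gives
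$$\delta(\mathbf U)+\iota/\kappa\le\delta_0.\tag{16}$$
Apply (15) with $\mathbf Y=w\mathbf U$, where $w\ne0$. Then $\mathbf Y^*$ is the $w$-dilate of another conditioning of $U$, so $\Phi(\mathbf Y^*)\ge\Phi(\mathbf Y)-\epsilon$. Hence
$$\Phi(\mathbf V+w\mathbf U)\le\Phi(\mathbf V)+\epsilon\quad\text{for all }\mathbf V\text{ and }w\ne0.\tag{17}$$

*Step 3: growth of iterated sums.* Put $\mathbf S_0=\mathbf U$ and $\mathbf S_{i+1}=a_1\mathbf S_i+\dots+a_r\mathbf S_i$. Let $x_i=h(\mathbf S_i)-h(\mathbf U)$, so that $x_{i+1}=x_i+\delta(\mathbf S_i)$. The vector $\mathbf S_i$ is a sum of $r^i$ dilates of $\mathbf U$, one of which has coefficient 1. Adding the others one at a time, (17) gives $\Phi(\mathbf S_i)\le\Phi(\mathbf U)+r^i\epsilon$.

Put $\epsilon'=r^{3\kappa}\epsilon$. By (16), for $i<3\kappa$,
$$x_{i+1}\le(1+1/\kappa)x_i+\delta_0+\epsilon'.$$
Since $x_0=0$ and $(1+1/\kappa)^{3\kappa}<21$, we conclude that
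$$x_{3\kappa}\le20\kappa(\delta_0+\epsilon').\tag{18}$$

*Step 4: from independent sums to a single dilate.* Write $t=w_1+\dots+w_p$, where $p\le2^\kappa$ and each $w_i$ is a product of exactly $\kappa$ entries of the list, padded with ones if necessary. Let $\mathbf T_i$ be a sum of $2^\kappa-1$ independent copies of $w_i\mathbf U$, and put $\mathbf T=\sum_i\mathbf T_i$.

By (1), the entropy of a sum of $m$ independent copies is concave in $m$. Since $a_1=a_2=1$, the sum $\mathbf S_\kappa$ contains $2^\kappa$ copies of $\mathbf U$. Therefore
$$e(\mathbf T_i,w_i\mathbf U)\le\frac{x_\kappa}{2^\kappa-1}.$$
Given $U$ and the side information, the observations $w_iU+T_i$ are independent, and their sum is $tU+T$. The mutual information between $U$ and this sum is thus at most the sum of the individual mutual informations:
$$e(\mathbf T,t\mathbf U)\le\sum_ie(\mathbf T_i,w_i\mathbf U)\le2x_\kappa\le2x_{3\kappa}.$$

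Each product of $\kappa$ entries occurs at least $4^\kappa$ times as a coefficient in $\mathbf S_{3\kappa}$, and $\mathbf U+\mathbf T$ has at most $4^\kappa$ terms. So $\mathbf U+\mathbf T$ is a partial sum of $\mathbf S_{3\kappa}$, and
$$h(\mathbf U+t\mathbf U)\le h(\mathbf U+\mathbf T)+e(\mathbf T,t\mathbf U)\le h(\mathbf U)+3x_{3\kappa}.$$
Removing the side information raises the left side by at most $2\iota$, while $h(\mathbf U)=\frac1nh(U)-\iota$. By (16) and (18),
$$\psi(t)\le3x_{3\kappa}+\iota\le61\kappa\delta_0+60\kappa\epsilon'.$$
Let $\epsilon\to0$. ∎

## Appendix III: Proof of Lemma 5

Put $N_0=R+4(R+1)^2$ and $N=N_0+R+2$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend on $R$ and $B$, and $T_0$ is taken large in terms of these. Let $\|P\|$ be the largest absolute value of a coefficient of $P$. We use two standard inequalities [19, Ch. 1].

- *Gelfond:* $\|Q\|\,\|S\|\lesssim\|QS\|$ for polynomials of degree at most $N$.
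- *Liouville:* distinct algebraic numbers of degree at most $r$ and Mahler measure at most $M$ are at distance at least $2^{-r^2}M^{-2r}$.

Fix a power of two $T\in[T_0,T_1]$. For $N_0\le i\le N$, consider the integer polynomials $P$ with
$$\deg P\le i,\qquad\|P\|\le T,\qquad|P(\lambda)|\le B^iT^{-R}.\tag{19}$$
Let $\nu_i$ be their number and $V_i$ their real span, and put $c_i=i+1-\dim V_i$.

*Step 1: the codimension stabilizes.* The polynomials of degree at most $i$ with coefficients in $\{0,\dots,T\}$ take their values at $\lambda$ in an interval of length $\lesssim T$. By the pigeonhole principle and taking differences,
$$\nu_i\gtrsim T^{i-R}.\tag{20}$$
On the other hand, $\nu_i\le(2T+1)^{\dim V_i}$. Hence $0\le c_i\le R+1$.

We have $V_i+xV_i\subset V_{i+1}$, and comparing degrees shows that $\dim(V_i+xV_i)>\dim V_i$. So $c_i$ is nonincreasing, and $c_{i+1}=c_i$ for some $i<N$. Fix this $i$, and put $v=\dim V_i\ge4(R+1)^2$. Then $\dim(V_i+xV_i)=v+1$.

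*Step 2: a common factor.* A space $V$ of polynomials with $\dim V=v\ge1$ and $\dim(V+xV)=v+1$ has the form $\{QS:\deg S<v\}$. This is clear for $v=1$. For $v\ge2$, the space $V^-=\{P\in V:xP\in V\}$ has dimension $v-1$. The space $V^-+xV^-$ has dimension at least $v$ and lies in $V$, so it equals $V$. The claim follows by induction.

Since $V_i$ is spanned by integer polynomials, we may take $Q$ to be a primitive integer polynomial. Its degree is at most $c_i$.

*Step 3: the codimension is positive.* Suppose that $c_i=0$. Write any constant $y\in[-B,B]$ as a real combination of $i+1$ independent solutions of (19), and round the coefficients to integers. The resulting integer polynomial $P$ has $\|P\|\lesssim T$ and $|P(\lambda)-y|\lesssim T^{-R}$. For large $T_0$, this contradicts the hypothesis. Thus $c_i\ge1$.

*Step 4: an approximant at scale $T$.* By Gauss's lemma and Gelfond's inequality, every solution of (19) is $QS$ for an integer polynomial $S$ with
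$$\deg S<v,\qquad\|S\|\lesssim T/\|Q\|,\qquad|Q(\lambda)|\,|S(\lambda)|\lesssim T^{-R}.$$
These polynomials $S$ span a space of dimension $v$. By (14),
$$\nu_i\lesssim(T/\|Q\|)^v\qquad\text{and}\qquad|Q(\lambda)|\,\nu_i\lesssim T^{v-1-R}.$$
Comparing with (20), and using $v=i+1-c_i$, gives
$$\|Q\|\lesssim T^{1/(4(R+1))},\qquad|Q(\lambda)|\lesssim T^{-c_i}.$$
In particular $Q$ is not constant. Since $\deg Q\le c_i$ and its leading coefficient is a nonzero integer, $Q$ has a root $\alpha_T$ with $|\lambda-\alpha_T|\lesssim1/T$. This root has degree at most $R+1$ and Mahler measure $\lesssim T^{1/(4(R+1))}$.

*Step 5: the approximant does not change.* We have $|\alpha_T-\alpha_{2T}|\lesssim1/T$. If these two numbers were distinct, Liouville's inequality would give $|\alpha_T-\alpha_{2T}|\gtrsim T^{-1/2}$, which is impossible for large $T_0$. Hence $\alpha_{T_0}=\alpha_{T_1}$. This number has Mahler measure bounded in terms of $R$ and $B$, and its distance from $\lambda$ is $\lesssim1/T_1$. ∎
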